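# Perfect Semantic Secrecy over Wiretap Channel with Intermittent Access to the Semantics

Claude

*Autonomous unpublished manuscript*

**Abstract.** A transmitter that must hide the meaning (semantics) of its data may or may not be told that meaning. We ask how much secret key is needed to leak exactly nothing about the semantics when the encoder receives them with probability $\theta$ per block, and nobody else is told whether it did. For finite alphabets and a degraded wiretap channel whose two transition matrices have equal rank, we find the rate-distortion-equivocation region for every memoryless source and every $\theta>0$. For $\theta=0$ we give bounds, which meet when the distinct posteriors of the semantics are linearly independent. The key constraint takes three different forms, for $\theta=0$, for $0<\theta<1$ and for $\theta=1$. The middle form does not depend on $\theta$ and involves the growth rate of a log-optimal portfolio. For the bivariate Gaussian source and the Gaussian wiretap channel we find the region for all $\theta$.

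## I. Introduction

In semantic communication, the source is described by an observation $U$ and by the meaning $S$ behind it. The meaning is often the sensitive part, and protecting it alone can take much less key than protecting all the data. Kozlov, Mirmohseni and Tafazolli [1] formulated this problem for a wiretap channel with a shared key. They considered two encoders, one that sees only $U$ (case 1) and one that sees both $S$ and $U$ (case 2), in order to assess what access to the semantics is worth.

In this paper, we ask what it is worth to have the semantics *only sometimes*. For example, a generated image may reach the transmitter with or without its prompt. We let each block fall in case 2 with probability $\theta$, and we require the eavesdropper's signal to be exactly independent of the semantics. The answer does not interpolate between the two cases. Under the rank condition of Section II, lossless delivery of $U$ needs key rate $I(S;U)$ when $\theta=1$. It needs $H(U)$ when $\theta=0$ and $p_{S|U}$ is an invertible matrix. For every $0<\theta<1$ it needs

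$$\mathbb E\log\max_s\frac{p(U|s)}{p(U)}.$$

We obtain the whole lossy region, including the equivocations of the observation and of the pair. The only situation left open on these channels is $\theta=0$ with linearly dependent posteriors, where we give bounds and solve one family.

Perfect secrecy goes back to Shannon [4] and the wiretap channel to Wyner [5]. Yamamoto treated cipher systems with correlated source outputs [6] and with distortion [7]. The bounds of [1] were improved in [2], and the exact region for less noisy channels was found in [3]. In [1]–[3] the encoder input is fixed and a leakage sublinear in the blocklength is tolerated, so the two cases need the same key for lossless delivery of $U$. Exact independence is studied as perfect privacy [8], [9], where the obstruction in case 1 for invertible and Gaussian pairs is known, and in variable-length coding with a key [10]. In case 2 it is closely related to functional representation [11]. The expression displayed above is the mean of the pointwise maximal leakage [14], and it appears in Yu and Tan's resolvability of order $\infty$ [12].

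To our knowledge, intermittent access to the semantics has not been considered before. Our main contributions are the region for $0<\theta<1$ and a converse by portfolio weights, which also applies at $\theta=0$. We use the codebook structure of [3] and the likelihood encoder [17]. Truncating a random code to get pointwise bounds, and then filling in the residual probability, are ideas from [12], [13].

## II. Problem statement

The source $(S^k,U^k)$ is i.i.d. with law $p_{S,U}$, and both marginals have full support. Alphabets are finite, except in Section IV, and logarithms are natural. Bob and Eve observe the outputs $Y^n$ and $Z^n$ of a degraded memoryless channel $p_{Y|X}p_{Z|Y}$. Bob's channel has capacity $C>0$. The transmitter and Bob share a uniform key $K\in\mathcal K$, independent of the source. The distortion measures $d_s,d_u$ are finite and are averaged over the block.

A switch $A\in\{1,2\}$, independent of source and key, is drawn once per block and given only to the encoder. We write $\theta_a=\Pr\{A=a\}$, with $\theta_2=\theta$, and call case $a$ *active* if $\theta_a>0$.

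**Definition 1.** A $(k,n)$ code consists of stochastic encoders $f_1(U^k,K)$ and $f_2(S^k,U^k,K)$, of which $f_A$ produces $X^n$, and a decoder $(\hat S^k,\hat U^k)=\hat f(Y^n,K)$.

**Definition 2.** A tuple $(R,R_k,D_s,D_u,\Delta_u,\Delta_{su})$ with $R,R_k\ge0$ is achievable if, for every $\epsilon>0$ and all large $k$, some code satisfies

$$n/k\le R+\epsilon,\qquad \tfrac1k\log|\mathcal K|\le R_k+\epsilon,\tag{1}$$

$$\mathbb E\,d_s(S^k,\hat S^k)\le D_s+\epsilon,\qquad \mathbb E\,d_u(U^k,\hat U^k)\le D_u+\epsilon,\tag{2}$$

$$\tfrac1kH(U^k|Z^n)\ge\Delta_u-\epsilon,\qquad \tfrac1kH(S^k,U^k|Z^n)\ge\Delta_{su}-\epsilon,\tag{3}$$

$$I(S^k;Z^n)=0.\tag{4}$$

For $\theta\in\{0,1\}$ this is the full semantic secrecy problem of [1], with no slack in (4).

The channel satisfies the *rank condition* if the matrices $p_{Y|X}$ and $p_{Z|X}$ have equal rank. This holds whenever $p_{Z|Y}$ has linearly independent rows. Examples are the identity, an erasure channel with erasure probability below one, a binary symmetric channel with crossover other than $1/2$, and almost every $p_{Z|Y}$ with $|\mathcal Z|\ge|\mathcal Y|$.

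Let $\tilde S=p_{S|U}(\cdot|U)$ be the posterior of the semantics. It is a function of $U$, and $S\to\tilde S\to U$ is a Markov chain. The source is *complete* if the distinct values of $\tilde S$ are linearly independent vectors.

**Definition 3.** Let $S\to U\to W$ be a Markov chain. For real weights with $\sum_s r(s|w)=1$, put $q_w(u)=\sum_s r(s|w)p(u|s)$. Define

$$J(W)=\max_{r\ge0}\ \mathbb E\log\frac{q_W(U)}{p(U)},\qquad J^\pm(W)=\max_{r:\ q\ge0}\ \mathbb E\log\frac{q_W(U)}{p(U)}.\tag{5}$$

Consider a market in which stock $s$ pays $p(U|s)/p(U)$. Then $J(W)$ is the optimal growth rate of an investor with side information $W$ [15, Ch. 16], and $J^\pm(W)$ also allows short sales. By Bayes' rule,

$$\frac{q_w(u)}{p(u)}=\mathbb E\left[\frac{r(S|w)}{p(S)}\,\middle|\,U=u\right].\tag{6}$$

We use two known results. Here $\|\cdot\|$, applied to distributions, is the total variation distance.

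**Lemma 1** (Soft covering [16]). Let $(W,T)$ be finite-valued or jointly Gaussian, with $I(W;T)<\infty$, and let $\delta>0$. Draw $L\ge e^{k(I(W;T)+\delta)}$ words $w^k(l)$ independently from $p_W^k$. Then $\mathbb E\big\|\frac1L\sum_l p^k_{T|W}(\cdot|w^k(l))-p_T^k\big\|\to0$.

**Lemma 2** (Bernstein's inequality [18]). The average of $L$ i.i.d. variables in $[0,B]$ with mean at most one deviates from its mean by more than $\gamma\in(0,1]$ with probability at most $2e^{-L\gamma^2/(3B)}$.

The next lemma is proved in Appendix B. Its last part is the Kuhn–Tucker condition for log-optimal portfolios [15].

**Lemma 3.** We have

$$I(S;W)\le J(W)\le J^\pm(W)\le I(\tilde S;W),\tag{7}$$

and the last inequality is an equality for complete sources. If $q$ attains $J(W)$, then for every $s$ and every $w$ with $p(w)>0$,

$$\sum_{u:\,p(u|w)>0}p(u|w)\frac{p(u|s)}{q_w(u)}\le1.\tag{8}$$

## III. Main Results

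For each active case $a$, let $W_a=(\hat S_a,\hat U_a)$ be jointly distributed with $(S,U)$, subject to $S\to U\to W_1$. Let $X_a$ be a channel input with outputs $Y_a,Z_a$. The letter $T$ stands for $U$ or $(S,U)$, and $\Delta_T$ for $\Delta_u$ or $\Delta_{su}$, respectively.

**Theorem 1** (Converse). Under the rank condition, for every achievable tuple there exist $W_a,X_a$ such that, for each active $a$ and both choices of $T$,

$$I(S,U;W_a)\le R\,I(X_a;Y_a),\tag{9}$$

$$D_s\ge\sum_a\theta_a\mathbb E\,d_s(S,\hat S_a),\qquad D_u\ge\sum_a\theta_a\mathbb E\,d_u(U,\hat U_a),\tag{10}$$

$$\Delta_T\le H(T)-\sum_a\theta_a\big[I(T;W_a)-R_k-R\,I(X_a;Y_a|Z_a)\big]^+,\tag{11}$$

$$R_k\ge\begin{cases}I(S;W_2),&\theta=1,\\ \max\{J(W_1),\,I(S;W_2)\},&0<\theta<1,\\ J^\pm(W_1),&\theta=0.\end{cases}\tag{12}$$

The proof is given in Appendix A.

Conditions (9)–(11) are those of [3], with distortions and leakages averaged over the switch. The cost of perfect secrecy is (12). It has no channel term, so Eve's extra noise helps the two equivocations but saves no key for the semantics.

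**Theorem 2** (Achievability). For $0<\theta\le1$, every tuple satisfying (9)–(12) is achievable. For $\theta=0$ the same holds with $I(\tilde S;W_1)$ in place of $J^\pm(W_1)$. Hence, under the rank condition, (9)–(12) is the exact region whenever $\theta>0$ or the source is complete.

**Achievability proof outline.** The key selects a source codebook, the encoder selects an index $M$ in it, and $M$ is sent with a channel code. Since Eve is not told $A$, the case 2 encoder can cancel the dependence on $S^k$ left by the case 1 encoder. It can do so only by adding probability. The case 1 law of $M$ must therefore be controlled for every $s^k$, including atypical ones. We truncate the likelihood encoder using the optimal portfolio, and (8) shows that key rate $J(W_1)$ makes this law nearly uniform for all $s^k$. The case 2 encoder knows $s^k$ and supplies exactly the missing mass. The complete proof is in Appendix C.

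By *lossless delivery* we mean Hamming distortion with $D_u=0$, a one-letter alphabet for $\hat S$, no requirement on $D_s,\Delta_u,\Delta_{su}$, and $RC\ge H(U)$. This forces $W_a=U$, and the theorems give the following.

**Corollary 1.** Under the rank condition, the least key rate for lossless delivery is

$$\begin{cases}I(S;U),&\theta=1,\\ \mathbb E\log\max_s\dfrac{p(U|s)}{p(U)},&0<\theta<1,\\ H(\tilde S),&\theta=0\text{ and the source is complete.}\end{cases}\tag{13}$$

For a uniform bit $S$ observed with crossover probability $1/4$, these rates are $0.189$, $0.585$ and $1$ bit. The first two rates coincide exactly when, for each $u$, all nonzero values of $p(u|s)$ are equal.

Without completeness, the bound $J^\pm$ can still be tight, while the inner bound is not. Let $N\equiv1\pmod4$ be prime. Define $\phi$ on $\mathbb Z_N$ to be $\sqrt N$ at zero, $2\sqrt N/(1+\sqrt N)$ on the nonzero squares, and zero elsewhere.

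**Corollary 2.** Let $S$ be uniform on $\mathbb Z_N$ and $U=S+V$, where $V$ is independent of $S$ with law $(1-t+t\phi)/N$ and $0<t\le1$. Under the rank condition, the least key rate for lossless delivery at $\theta=0$ is $\frac12\log N$, whereas $H(\tilde S)=\log N$.

Here $\sqrt N$ is the Lovász number of the Paley graph, and for $N=5$ the scheme is built on Shannon's pentagon code [19].

The quantity $J$ also has a meaning without the switch. It is the key rate for local differential privacy of the whole semantic block.

**Corollary 3.** Let $\theta=0$ and $Z=Y$, and fix $0<\lambda<\infty$. Replace (4) by $P(z^n|s^k)\le e^\lambda P(z^n|\bar s^k)$ for all $z^n,s^k,\bar s^k$. For every source, the region is given by (9)–(11) and $R_k\ge J(W_1)$.

Corollaries 2 and 3 are proved in Appendix D.

## IV. Gaussian Case

### A. System model

Let $(S,U)\sim\mathcal N(0,\Sigma)$, where $\Sigma$ is positive definite with variances $P_s,P_u$ and covariance $P_{su}\ne0$. Put

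$$\alpha=\frac{P_{su}}{P_u},\qquad\beta=\frac{P_{su}}{P_s},\qquad\eta=P_s-\frac{P_{su}^2}{P_u},\qquad\sigma^2=P_u-\frac{P_{su}^2}{P_s}.$$

Thus $p(\cdot|u)=\mathcal N(\alpha u,\eta)$ and $p(\cdot|s)=\mathcal N(\beta s,\sigma^2)$. Both distortions are quadratic, and (3) uses differential entropies.

The channel is $Y=X+N_1$, $Z=Y+N_2$, with independent Gaussian noises of powers $P_{N_1}>0$ and $P_{N_2}\ge0$. Every transmitted word satisfies $\|x^n\|_2^2\le nP$, where $P>0$. The capacity and the secrecy capacity [20] are

$$C=\tfrac12\log\Big(1+\frac P{P_{N_1}}\Big),\qquad C_s=C-\tfrac12\log\Big(1+\frac P{P_{N_1}+P_{N_2}}\Big).$$

### B. Rate-distortion-equivocation region

Write $R_u(d)=\frac12\log(P_u/d)$, $R_{su}(\Psi)=\frac12\log(\det\Sigma/\det\Psi)$ and $\Gamma=R_k+RC_s$. Define

$$J_G(d)=\begin{cases}R_u(d),&\sigma^2\le d\le P_u,\\[2pt] \frac12\log\frac{P_u}{\sigma^2}+\frac12\big(1-\frac d{\sigma^2}\big),&0<d<\sigma^2.\end{cases}\tag{14}$$

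**Proposition 1** (Gaussian Converse). For any $\theta\in[0,1]$ and any achievable tuple, there exist $d\in(0,P_u]$ and a matrix $0\prec\Psi\preceq\Sigma$ such that

$$\begin{cases}
R_u(d)\le RC,\quad R_u(d)\le R_k&\text{if }\theta=0,\\
R_u(d)\le RC,\quad J_G(d)\le R_k&\text{if }0<\theta<1,\\
R_{su}(\Psi)\le RC,\quad \frac12\log(P_s/\Psi_{11})\le R_k&\text{if }\theta>0,
\end{cases}$$

and

$$\begin{aligned}
D_s&\ge\theta_1(\eta+\alpha^2d)+\theta_2\Psi_{11},\qquad D_u\ge\theta_1d+\theta_2\Psi_{22},\\
\Delta_u&\le h(U)-\theta_1[R_u(d)-\Gamma]^+-\theta_2[R_u(\Psi_{22})-\Gamma]^+,\\
\Delta_{su}&\le h(S,U)-\theta_1[R_u(d)-\Gamma]^+-\theta_2[R_{su}(\Psi)-\Gamma]^+.
\end{aligned}$$

**Proposition 2** (Gaussian Achievability). Every tuple satisfying the conditions of Proposition 1 is achievable.

Both are proved in Appendix E. The function $J_G$ follows the rate-distortion function down to $d=\sigma^2$ and then continues along its tangent. Consequently, with enough channel uses and no other requirement, the least key rate as $D_u\to0$ is unbounded for $\theta=0$, but tends to $I(S;U)+\frac12$ nat for every $0<\theta<1$.

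### C. Numerical evaluation

We take the source parameters of [1], $P_s=0.7$, $P_u=1$ and $P_{su}=0.5$, so that $\sigma^2=9/14$. The table gives the key rate in bits when every block uses the case 1 test channel with error $d$. For $\theta=1$ this rate is $\frac12\log\frac{P_s}{\eta+\alpha^2d}$.

| $d$ | $\theta=1$ | $0<\theta<1$ | $\theta=0$ |
|---|---|---|---|
| 0.8 | 0.053 | 0.161 | 0.161 |
| 0.5 | 0.142 | 0.479 | 0.500 |
| 0.1 | 0.280 | 0.928 | 1.661 |
| 0.01 | 0.315 | 1.029 | 3.322 |
| $\to0$ | 0.319 | 1.040 | $\infty$ |

For $d\ge\sigma^2$, occasional access saves no key in the case 1 blocks. Below this threshold the saving grows without bound.

## V. Conclusion

Under perfect semantic secrecy, never, sometimes and always knowing the semantics lead to three different key constraints. We determined the region for all $\theta>0$ on degraded channels satisfying the rank condition, for $\theta=0$ on those channels when the source is complete, and for all $\theta$ in the Gaussian model. The region at $\theta=0$ for general incomplete sources, and the region for channels that fail the rank condition, are not determined here.

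## Appendix A: Proof of Theorem 1

Fix a code satisfying (1)–(4) and write $W^k=\hat f(Y^n,K)$. Given $A=a$, let $(S,U,W_a)$ be the source and reconstruction at a uniformly random time, and let $X_a$ be the input at a uniformly random time. Then $S\to U\to W_1$, and (10) holds up to $\epsilon$.

**Rate and equivocation.** Given $A=a$, the source is i.i.d. and independent of $K$. Standard single-letterization, with concavity of $I(X;Y)$ and $I(X;Y|Z)$ in $p_X$, gives

$$kI(T;W_a)\le I(T^k;Y^n,K|A=a)\le I(X^n;Y^n|A=a)\le nI(X_a;Y_a),\tag{15}$$

$$I(T^k;Y^n,K|A=a)\le I(T^k;Z^n|A=a)+nI(X_a;Y_a|Z_a)+\log|\mathcal K|.\tag{16}$$

Moreover, $I(T^k;Z^n)\ge\sum_a\theta_aI(T^k;Z^n|A=a)-\log2$, and each summand is nonnegative. These yield (9) and (11), up to terms that vanish as $\epsilon\to0$ and $k\to\infty$.

**Key rate.** The columns of $p_{Z|X}=p_{Y|X}p_{Z|Y}$ lie in the column space of $p_{Y|X}$. By the rank condition the two column spaces coincide, so $p_{Y|X}=p_{Z|X}F$ for a real matrix $F$. Hence $P_{Y^n|s^k}=P_{Z^n|s^k}F^{\otimes n}$, and (4) makes $Y^n$ independent of $S^k$.

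Fix weights $r$ with $q_w(u)>0$ for all $u,w$, and set

$$\rho(s^k,w^k)=\prod_i\frac{r(s_i|w_i)}{p(s_i)},\qquad\Phi(u^k,w^k)=\prod_i\frac{q_{w_i}(u_i)}{p(u_i)}.$$

For a fixed $\kappa\in\mathcal K$, the trial decryption $W_\kappa^k=\hat f(Y^n,\kappa)$ is independent of $S^k$. Therefore

$$\mathbb E\,\rho(S^k,W^k_\kappa)=1.\tag{17}$$

Suppose that case 1 is active, and that $r\ge0$ or $\theta=0$. Given $A=1$ we have $S^k\to U^k\to Y^n$, so (6) and (17) give

$$\mathbb E[\Phi(U^k,W_\kappa^k)|A=1]=\mathbb E[\rho(S^k,W_\kappa^k)|A=1]\le1/\theta_1.$$

Since $\Phi\ge0$, we have $\Phi(U^k,W^k)\le\sum_\kappa\Phi(U^k,W_\kappa^k)$. By Jensen's inequality,

$$k\,\mathbb E\log\frac{q_{W_1}(U)}{p(U)}=\mathbb E[\log\Phi(U^k,W^k)|A=1]\le\log\frac{|\mathcal K|}{\theta_1}.\tag{18}$$

If case 2 is active and $r>0$, the same steps applied to $\rho$ itself give

$$k\,\mathbb E\log\frac{r(S|W_2)}{p(S)}\le\log\frac{|\mathcal K|}{\theta_2}.\tag{19}$$

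Let $\epsilon\to0$ and $k\to\infty$ along a sequence on which the test channels and input laws converge. For fixed $r$, the expectations in (18) and (19) are continuous in the test channel, so in the limit they are at most $R_k$. Strict positivity is removed by using $(1-t)r+tp_S$, which lowers either expectation by at most $-\log(1-t)$, and letting $t\to0$. Maximizing over $r$ in (18), and taking $r=p_{S|W_2}$ in (19), gives (12). ∎

## Appendix B: Proofs of Lemma 3 and Lemma 4

**Proof of Lemma 3.** The maxima in (5) exist because the admissible $q$ form compact sets and the objective is upper semicontinuous. Taking $r=p_{S|W}$ and applying Jensen's inequality to (6) gives $J(W)\ge I(S;W)$. Clearly $J\le J^\pm$.

By (6), $q_w(U)/p(U)$ is a nonnegative function of $\tilde S$ with mean one. Gibbs' inequality gives $J^\pm(W)\le I(\tilde S;W)$, with equality if this function is $p(\tilde s|w)/p(\tilde s)$. For a complete source, every function of $\tilde S$ has the form (6) for some real $r$, and mean one forces $\sum_sr(s|w)=1$. So equality is attained.

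Finally, let $q$ attain $J(W)$ and let $p(w)>0$. As $J(W)\ge0$, we have $q_w(u)>0$ whenever $p(u|w)>0$. Replacing $q_w$ by $(1-t)q_w+tp(\cdot|s)$ cannot increase the objective. Differentiating at $t=0$ gives (8). ∎

**Lemma 4.** Let $M$ take at most $L$ values and let $O$ be arbitrary. Under two laws of $(M,O)$ at distance $\tau$, the values of $H(M|O)$ differ by at most $\tau\log L+\log2$.

**Proof.** Write the laws as $(1-\tau)P_0+\tau P'$ and $(1-\tau)P_0+\tau P''$. Revealing which component is used lowers $H(M|O)$ by an amount in $[0,\log2]$. Hence both values exceed $(1-\tau)H_{P_0}(M|O)$ by an amount in $[0,\tau\log L+\log2]$. ∎

## Appendix C: Proof of Theorem 2

We may assume $I(X_a;Y_a)>0$, since otherwise a capacity-achieving input also satisfies (9) and (11). Fix $R'\in(R,R+\epsilon)$ and $\delta\in(0,\epsilon/3)$ with $R'I(X_a;Y_a)>I(S,U;W_a)+3\delta$ for each active $a$. Set

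$$n=\lfloor kR'\rfloor,\qquad L_a=\lceil e^{k(R'I(X_a;Y_a)-\delta)}\rceil,\qquad|\mathcal K|=\lceil e^{k(R_k+2\delta)}\rceil,\qquad\gamma=e^{-k\delta/3}.$$

Below, $s,u,w,x$ denote sequences and $p$ denotes product laws. A quantity *vanishes* if it tends to zero in probability over the codebook.

**Codebook.** For the active cases, take disjoint index sets $\mathcal M_a$ of sizes $L_a$. For $m\in\mathcal M_a$ and $\kappa\in\mathcal K$, draw $w(m,\kappa)\sim p_{W_a}^k$ and $x(m)\sim p_{X_a}^n$, all independently. Either encoder chooses an index $M$ and sends $x(M)$.

Let $P_a$ be the actual law of $(S^k,U^k,K,M,Y^n,Z^n)$ given $A=a$. Let $Q_a$ be the ideal law in which $(M,K)$ is uniform on $\mathcal M_a\times\mathcal K$, the source is drawn from $w(M,K)$ through $p_{S,U|W_a}$, and $x(M)$ is sent. We first construct encoders for which (4) holds and $\|P_a-Q_a\|$ vanishes.

**Case 1 encoding, for $0<\theta<1$.** Let $q$ attain $J(W_1)$, define $\Phi$ as in Appendix A, and put $\ell(u,w)=p(u|w)/p(u)$. With $B_1=e^{k(I(U;W_1)+\delta)}$ and $B_2=e^{k(J(W_1)+\delta)}$, define

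$$G=\min\{\ell,\ B_1,\ B_2\ell/\Phi\},\qquad\xi(s,w)=\sum_up(u|s)G(u,w),$$

where $G=0$ if $\ell=0$. Applying (8) in each coordinate gives $\xi(s,w)\le B_2$ for every $s$. Since $G\le\ell$, both $G(u,w)$ and $\xi(s,w)$ have mean at most one over a random word $w$. Denote the latter mean by $\bar\xi(s)$.

The ratios $L_1/B_1$ and $|\mathcal K|/B_2$ are at least $e^{k\delta}$. By Lemma 2, each of the inequalities

$$\frac1{L_1}\sum_{m\in\mathcal M_1}G(u,w(m,\kappa))\le1+\gamma,\tag{20}$$

$$|g(m,s)-\bar\xi(s)|\le\gamma,\quad\text{where }g(m,s)=\frac1{|\mathcal K|}\sum_\kappa\xi(s,w(m,\kappa)),\tag{21}$$

fails with probability at most $2\exp(-e^{k\delta/3}/3)$. There are $e^{O(k)}$ pairs $(u,\kappa)$ and $(m,s)$, so with probability tending to one all of these inequalities hold. We assume that they do.

Given $(u,\kappa)$, the encoder picks $m\in\mathcal M_1$ with probability $G(u,w(m,\kappa))/((1+\gamma)L_1)$. With the remaining probability, which is nonnegative by (20), it picks a uniform index in $\mathcal M_1$. Averaging over $u$ and $\kappa$ gives

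$$L_1P_1(m|s)=1+\frac{g(m,s)-L_1^{-1}\sum_{m'}g(m',s)}{1+\gamma}.$$

By (21),

$$|L_1P_1(m|s)-1|\le2\gamma\qquad\text{for all }m\in\mathcal M_1\text{ and all }s.\tag{22}$$

Both $P_1$ and $Q_1$ give $(u,\kappa,m)$ mass at least $p(u)G(u,w(m,\kappa))/((1+\gamma)L_1|\mathcal K|)$. The sum of these masses is at most one. Its codebook average is at least $\Pr\{\ell\le B_1,\ \Phi\le B_2\}/(1+\gamma)$, computed for i.i.d. pairs $(U,W_1)$, and this tends to one by the law of large numbers. Under both laws, $S^k$ is drawn from $U^k$ through $p_{S|U}$ and the outputs are drawn from $x(M)$. Hence $\|P_1-Q_1\|$ vanishes.

**Case 2 encoding, for $\theta>0$.** Define

$$\mu(m)=\begin{cases}\theta_1(1+2\gamma)/L_1,&m\in\mathcal M_1,\\(\theta_2-2\gamma\theta_1)/L_2,&m\in\mathcal M_2,\end{cases}\qquad\nu_s=\frac{\mu-\theta_1P_1(\cdot|s)}{\theta_2},$$

omitting the case 1 terms when $\theta=1$. By (22), for large $k$ every $\nu_s$ is a probability distribution. Its distance from the uniform law on $\mathcal M_2$ is $2\gamma\theta_1/\theta_2$.

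The encoder first draws $M'$ from $Q_2(\cdot|s,u,\kappa)$, or uniformly on $\mathcal M_2$ where this is undefined. Call the resulting law $P'$. We apply Lemma 1 twice.

- For the $L_2$ words with a fixed $\kappa$, it shows that the $Q_2$-law of $(S^k,U^k,K)$ approaches the true one. So $\|P'-Q_2\|$ vanishes.
- For the $|\mathcal K|$ words with a fixed $m$, it shows that the $Q_2$-law of $(M,S^k)$ approaches the product of the uniform law and $p_S^k$. This uses $R_k\ge I(S;W_2)$.

It follows that $\sum_sp(s)\|P'_{M'|s}-\nu_s\|$ vanishes. Knowing $s$, the encoder now draws $M$ given $M'$ from a maximal coupling of $P'_{M'|s}$ and $\nu_s$. Then $P_2(\cdot|s)=\nu_s$ exactly. Also $\Pr\{M\ne M'\}$ vanishes, and hence so does $\|P_2-Q_2\|$.

**Secrecy of the semantics.** For every $s$,

$$P(m|s)=\theta_1P_1(m|s)+\theta_2\nu_s(m)=\mu(m).$$

Thus $M$ is independent of $S^k$, which gives (4).

For $\theta=0$, use the $\theta=1$ encoder for the source $(\tilde S,U)$, which the transmitter sees, with test channel $W_1$. It needs $R_k\ge I(\tilde S;W_1)$ and makes $M$ independent of $\tilde S^k$. Since $S^k\to\tilde S^k\to M$, (4) holds. As above, $\|P_1-Q_1\|$ vanishes because both laws draw $S^k$ from $U^k$ through $p_{S|U}$.

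**Decoding.** An index $m\in\mathcal M_a$ passes if $p^n_{Y_a}(y^n)>0$ and $p(y^n|x(m))>L_ae^{k\delta/2}p_{Y_a}^n(y^n)$. If exactly one index $m$ passes, Bob outputs $w(m,K)$. Otherwise he outputs a fixed word.

Under either ideal law, averaged over the codebook, the true index passes with probability tending to one. By Markov's inequality, any other index in $\mathcal M_a$ passes with probability at most $e^{-k\delta/2}/L_a$. So the error probability vanishes under the ideal laws, and hence under the actual ones.

**Analysis of expected distortion.** Under $Q_a$, averaged over the codebook, $(S^k,U^k,w(M,K))$ is i.i.d. with law $p_{S,U,W_a}$. Both block distortions therefore converge in $L^1$ to their single-letter means. They are bounded, so their expectations under $P_a$ differ from those means by vanishing amounts. By (10), (2) holds with probability tending to one.

**Equivocation analysis.** Fix $a$ and $T$, and let

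$$c=[I(T;W_a)-R_k-R\,I(X_a;Y_a|Z_a)]^++\delta.$$

Under $Q_a$ we have $I(T^k;Z^n)\le\mathbb E\log\Lambda$, where

$$\Lambda=\frac1{L_a|\mathcal K|}\sum_{m,\kappa}\frac{p(T^k|w(m,\kappa))}{p(T^k)}\cdot\frac{p(Z^n|x(m))}{p^n_{Z_a}(Z^n)}.$$

Write $e^{\imath_T}$ and $e^{\imath_Z}$ for the two ratios at $(m,\kappa)=(M,K)$. The conditional mean of $\Lambda$ over all the other codewords is at most $1+e^{\imath_Z}/L_a+e^{\imath_T+\imath_Z}/(L_a|\mathcal K|)$. Averaging over the codebook and using Jensen's inequality,

$$\begin{aligned}\mathbb E\big[I_{Q_a}(T^k;Z^n)-kc\big]^+&\le\mathbb E\log(1+e^{-kc}\Lambda)\\&\le\log4+\mathbb E\max\{0,\ \imath_Z-\log L_a-kc,\ \imath_T+\imath_Z-\log(L_a|\mathcal K|)-kc\}.\end{aligned}$$

We have $\imath_T/k\to I(T;W_a)$ and $\imath_Z/k\to R'I(X_a;Z_a)$ in $L^1$. Since $I(X_a;Y_a)-I(X_a;Z_a)=I(X_a;Y_a|Z_a)$, the last two entries of the maximum, divided by $k$, have nonpositive limits. The bound is therefore $o(k)$.

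Under both $P_a$ and $Q_a$ we have $T^k\to M\to Z^n$, so

$$I(T^k;Z^n)=H(M)-H(M|T^k)-H(M|Z^n)+H(M|T^k,Z^n).$$

Lemma 4 then shows that $[\frac1kI_{P_a}(T^k;Z^n)-c]^+$ vanishes. As $A$ is independent of the source, $I(T^k;Z^n)\le\sum_a\theta_aI_{P_a}(T^k;Z^n)$. By (11), (3) holds with probability tending to one.

For every large $k$, some codebook therefore meets all the requirements at once. The last statement of the theorem follows from Theorem 1 and Lemma 3. ∎

## Appendix D: Proofs of Corollary 2 and Corollary 3

**Proof of Corollary 2.** The weights $r(s|w)=\frac1t\mathbf 1\{s=w\}-\frac{1-t}{tN}$ sum to one and give $q_w(u)=\phi(u-w)/N\ge0$. Theorem 1 yields $R_k\ge\log\phi(0)=\frac12\log N$.

For achievability, let $\mathcal Q$ be the set of nonzero squares, which contains $-1$. The quadratic Gauss sum gives

$$\phi(v)=1+\frac2{1+\sqrt N}\sum_{j\in\mathcal Q}e^{2\pi\mathrm i jv/N}.$$

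So the characteristic function of $V$ is zero at every nonsquare. Fix a nonsquare $b$. For $j\ne0$, one of $j$ and $-bj$ is a nonsquare, and hence $V_2-bV_1$ is uniform. It follows that $U_2-bU_1$ is independent of $(S_1,S_2)$.

For each pair of source symbols, form $(U_1+K',\,U_2-bU_1)$ with a fresh uniform key symbol $K'\in\mathbb Z_N$. If $k$ is odd, pad the last symbol with its own key symbol. The resulting string is independent of $S^k$ and, with the key, determines $U^k$. Sending it with an ordinary channel code achieves key rate $\frac12\log N$. Finally, the posteriors of $S$ are distinct, so $H(\tilde S)=\log N$. ∎

**Proof of Corollary 3.** The new constraint implies $P(y^n|s^k)\le e^\lambda P(y^n)$. For $r\ge0$, the left side of (17) is then at most $e^\lambda$, and (18) holds with right side $\log|\mathcal K|+\lambda$. The rest of the converse is unchanged.

For achievability, use only the case 1 encoder of Appendix C. By (22), all ratios $P(m|s)/P(m|\bar s)$ are at most $(1+2\gamma)/(1-2\gamma)$, which is below $e^\lambda$ for large $k$. The channel preserves this bound. ∎

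## Appendix E: Proofs of Proposition 1 and Proposition 2

**Converse.** A Gaussian characteristic function has no zeros, so (4) again makes $Y^n$ independent of $S^k$.

For each active $a$, estimate the source by its conditional mean given $(Y^n,K,A=a)$. Given $A=a$, Bob's errors are at least as large. Let $d\le P_u$ be the time-averaged error for $U$ when $a=1$, and let $\Psi\preceq\Sigma$ be the time-averaged error covariance when $a=2$. In case 1, $S^k-\alpha U^k$ is independent of $(U^k,Y^n,K)$, so the error for $S$ is $\eta+\alpha^2d$.

The Gaussian maximum-entropy bound and concavity of $\log\det$ give lower bounds on $\frac1kI(T^k;Y^n,K|A=a)$. For $a=1$ the bound is $R_u(d)$. For $a=2$ it is $R_u(\Psi_{22})$ or $R_{su}(\Psi)$, according to $T$. The rate and equivocation conditions follow as in (15) and (16), with channel terms at most $nC$ and $nC_s$. The rate conditions keep $d$ and $\det\Psi$ away from zero, so we may pass to a convergent subsequence.

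It remains to prove the three key bounds.

- If $\theta>0$, then $\theta_2I(S^k;Y^n|A=2)\le I(S^k;Y^n,A)\le\log2$. Hence $\frac k2\log(P_s/\Psi_{11})\le I(S^k;Y^n,K|A=2)\le\log|\mathcal K|+\theta_2^{-1}\log2$.
- If $\theta=0$, then $S^k$ is $\alpha U^k$ plus Gaussian noise independent of $(U^k,Y^n)$. The characteristic function argument makes $Y^n$ independent of $U^k$. Hence $kR_u(d)\le\log|\mathcal K|$.
- If $0<\theta<1$, take $v>\sigma^2$ and let $r(\cdot|w)$ be the density of $\mathcal N(w/\beta,(v-\sigma^2)/\beta^2)$, so that $q_w=\mathcal N(w,v)$. The proof of (18), with the case 1 conditional mean of $U^k$ as decoder, gives in the limit $R_k\ge\frac12\log\frac{P_u}v+\frac12-\frac d{2v}$. The supremum over $v>\sigma^2$ is $J_G(d)$. ∎

**Achievability.** Write $U$ as the sum of independent variables $W_1\sim\mathcal N(0,P_u-d)$ and $\mathcal N(0,d)$, with $S\to U\to W_1$ and reconstruction $(\alpha W_1,W_1)$. Write $(S,U)$ as the sum of independent vectors $W_2\sim\mathcal N(0,\Sigma-\Psi)$ and $\mathcal N(0,\Psi)$. Take $X_a\sim\mathcal N(0,P')$, with $P'<P$ so close to $P$ that $R'I(X_a;Y_a)>RC$ and $R'I(X_a;Y_a|Z_a)\ge RC_s$.

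We follow Appendix C with densities, with $\tilde S=U$, and with $RC_s$ as the channel term in $c$. Four points need attention.

1. *Inequality (8).* Use $q_w=\mathcal N(w,\max\{d,\sigma^2\})$, for which $\mathbb E\log(q_{W_1}(U)/p(U))=J_G(d)$. If $d\ge\sigma^2$, the integral in (8) equals one. If $d<\sigma^2$, it equals $\exp\{(\beta s-w)^2(d-\sigma^2)/(2\sigma^4)\}\le1$.

2. *Uniformity in (20) and (21).* Set $G=0$ unless $\|u\|_2\le k$ and $\|w\|_2\le k$, an event whose probability tends to one. On this set, $\log G$ is a minimum of polynomials of degree at most two with gradients $O(k)$, so $G$ is $O(kB_1)$-Lipschitz in $u$. Since $\|p(\cdot|s)-p(\cdot|\bar s)\|\le|\beta|\,\|s-\bar s\|_2/\sigma$, the function $\xi$ is $O(B_1)$-Lipschitz in $s$. If $|\beta|\,\|s\|_2\ge2k$, then $\xi\le B_1\Pr\{\sigma^2\chi_k^2\ge k^2\}\le\gamma$ for large $k$, so (21) is automatic. It therefore suffices to obtain (20) and (21), with $\gamma/2$, on nets of mesh $e^{-O(k)}$ in two balls of radius $O(k)$. These nets have $e^{O(k^2)}$ points, which the doubly exponential bound from Lemma 2 absorbs.

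3. *Power.* Send the zero word whenever $\|x(M)\|_2^2>nP$. This event has vanishing probability, so $\|P_a-Q_a\|$ still vanishes. The input remains a function of $M$, so (4) is preserved.

4. *Unbounded distortion.* Bob clips each output coordinate to $[-b,b]$, with $b$ so large that the single-letter distortions increase by less than $\epsilon/2$. Under $P_a$, the block distortions then have second moments bounded uniformly in $k$. Couple $P_a$ and $Q_a$ maximally. By the Cauchy–Schwarz inequality, disagreement in the coupling and decoding errors contribute a vanishing amount of distortion.

The remaining steps are unchanged. ∎
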